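# Certifying Strategies in Influence Diagrams: A Square-Root Threshold for the Credal Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The credal reformulation of de Campos and Ji turns strategy selection into a bilinear program, and branch-and-bound on its linearization reports a guaranteed error at any time. This paper determines how strong the linear relaxation must be, in the worst case, for that guarantee to cost much less than enumeration. We consider diagrams with binary decisions, one nonnegative utility node, $n$ policy variables and an ordering of bounded width, and we add all products of constraints up to degree $d$. For every $\eta>0$ and $d\le c\sqrt{n/\log n}$, there are five-state chains on which proving a constant relative error takes $2^{(1-\eta)n}$ leaves. This holds for arbitrary disjunctions on the policy variables, when branching inequalities are added to the relaxation without being multiplied into it. For $d\ge C\sqrt{n\log n}$, no branching is needed. Semidefinite relaxations of degree $cn^{1/3}$ can still need $2^{\Omega(n)}$ leaves. The lower bounds are unconditional. We also give a sparse relaxation, of high degree but polynomial size, that proves any prescribed relative error at the root.

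## 1 INTRODUCTION

An influence diagram describes a decision problem by a graph of chance, decision and utility nodes. When decisions have limited memory [17], finding a strategy of maximum expected utility is hard, and one often settles for a good strategy together with a bound on its error. De Campos and Ji [7] obtain both by viewing the diagram as a credal network, writing the inference as a bilinear program and giving its linearization to an integer programming solver. In their experiments the search tree is far smaller than the set of strategies.

In this paper we ask how far this anytime guarantee can be improved by better branching and stronger relaxations. We allow any disjunction on the $n$ policy variables, and we strengthen the relaxation by products of constraints up to degree $d$. This is the reformulation-linearization technique [21], which has also been used for credal networks [5]. For orderings of bounded width there is a threshold near $d=\sqrt n$. Below it, the best possible tree may be almost as large as the set of all $2^n$ strategies. Above it, the root suffices. Table 1 gives a summary.

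| Relaxation | Degree | Leaves in the worst case |
|---|---|---|
| Linear | at most $c\sqrt{n/\log n}$ | at least $2^{(1-\eta)n}$ |
| Linear | at least $C\sqrt{n\log n}$ | one |
| Semidefinite | at most $cn^{1/3}$ | at least $e^{n/100}$ |

Table 1: Cost of bounding the optimum within a constant factor, in the model of Section 3. The constants $c,C$ depend on the factor, the width and $\eta$.

Earlier hardness results do not explain this behavior. Exact strategy selection is NP-hard at bounded treewidth [7], even with three states per variable [18]. However, bounded treewidth and bounded domains allow a fully polynomial approximation scheme [19], and our diagrams belong to that class. Integer programming formulations have been improved since [7], see [20, 22]. In particular, the relaxation of Parmentier et al. [20] is exact on soluble diagrams. We know of no earlier worst-case analysis of the search trees of these formulations.

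For other problems, exponential bounds on trees with general disjunctions are known when nodes use the basic linear relaxation [4, 8, 9], and [11] gives subexponential bounds for compact pure integer programs. We borrow the midpoint argument used in [4, 9], and the use of many copies of one gadget, as in [2]. Lower bounds for hierarchies are known for knapsack and cuts [12, 13, 16], and for a polynomially solvable scheduling problem [14]. In contrast, pure 0/1 programs of bounded treewidth are solved at constant degree [23]. Our programs have bounded treewidth as well, but they contain continuous variables. Our bounds treat degree, general branching and relative error together, and the linear one is matched by an upper bound. The semidefinite bound relies on a theorem of Grigoriev and Laurent [12, 16]. The other proofs are elementary.

Section 2 fixes the notation. Section 3 recalls the reformulation and defines certificates. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 discusses their limits.

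## 2 INFLUENCE DIAGRAMS

A limited memory influence diagram is a directed acyclic graph in which each chance node has a finite domain and a probability table conditional on its parents. We assume that decisions are binary and that there is a single utility node $U$, with no children and with values in $[0,1]$.

For each decision $D$ and each configuration of its parents, a *policy variable* $b$ gives the probability of the first alternative of $D$. Let $n$ be the number of policy variables. Expected utility is multilinear in them, so its maximum $MEU$ is attained at a point of $\{0,1\}^n$. We call such points *strategies*. It is sometimes convenient to use the sign $2b-1$ in place of $b$.

A *chain* has parentless decisions $D_1,\dots,D_n$ and chance nodes $C_0,\dots,C_n$. The parents of $C_t$ are $C_{t-1}$ and $D_t$, and the only parent of $U$ is $C_n$.

## 3 THE CREDAL REFORMULATION

Following [6, 7], take a precedence ordering $X_1,\dots,X_T$ of the chance and decision nodes, that is, one in which parents come before children. Let $A_t$ consist of the nodes among $X_1,\dots,X_t$ that have a child outside this list. The *width* $s$ is the largest number of configurations of any $A_t$. Chains are always ordered as $C_0,D_1,C_1,\dots,D_n,C_n$.

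For each configuration $c$ of $A_t$ there is an *artificial term* $v_t(c)\in[0,1]$, which is the expected utility when the remaining nodes are generated starting from $c$. The vector $v_T$ is set equal to the utility table, and the scalar $z=v_0$ is to be maximized. The other equations are

$$v_{t-1}=M_t(b)\,v_t\quad(1\le t\le T),\qquad b_i^2=b_i\quad(1\le i\le n). \tag{1}$$

Here $M_t$ is the stochastic matrix that sums out $X_t$. It is constant if $X_t$ is a chance node. Otherwise it is affine in the policy variables of $X_t$, of which there are at most $s$. We call this step *stage* $t$.

The integer program of [7] replaces each product $pv$, where $p$ is $b_i$ or $1-b_i$, by a separate variable $y$ with $0\le y\le p$ and $v+p-1\le y\le v$.

A simple example shows what can go wrong. Take a binary chain with $C_0$ uniform, $C_t=C_{t-1}\oplus D_t$ and utility $C_n$. Every strategy has value $1/2$. Consider the midpoint of two strategies that differ in at least two decisions, and go backward from the utility. The first fractional decision makes both terms of the preceding chance node equal to $1/2$. At the second, every $y$ may be set to $1/2$, so both terms become $1$, and they stay so. The relaxation therefore has value $1$ at this midpoint. Among any three strategies, two differ in at least two decisions. Hence a tree that branches on policy variables needs $2^{n-1}$ leaves to prove any bound below $1$.

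This example disappears if we add the identities $bv+(1-b)v=v$. So we consider all strengthenings of this kind at once.

### 3.1 CERTIFICATES

Fix a degree $d\ge2$ and a target $B>0$. The *bound factors* are $b_i$, $1-b_i$, $v_t(c)$ and $1-v_t(c)$. The *cutoff factor* is $z-B$. A linear functional $\tilde E$ on the polynomials of degree at most $d$ in $(b,v)$ is *feasible* if:

1. $\tilde E[1]=1$, and $\tilde E[eq]=0$ for every equation $e=0$ of the program and every polynomial $q$ with $\deg(eq)\le d$.
2. $\tilde E[g]\ge0$ for every product $g$ of at most $d$ bound or cutoff factors, with repetitions allowed.

These conditions form a linear program. The *semidefinite* version, which is at least as strong as Lasserre's relaxation [15], also requires:

3. $\tilde E[gq^2]\ge0$ for every such product $g$ and every $q$ with $\deg(gq^2)\le d$.

In both versions the feasible functionals form a convex set.

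A linear or semidefinite *certificate of degree $d$ for $B$* is a family of convex subsets of $\mathbb R^n$, called *leaves*, that covers $\{0,1\}^n$ and in which no leaf contains the vector $\tilde E[b]$ of a feasible functional. It proves that $MEU<B$, because evaluation at a strategy of value at least $B$ is feasible. A certificate of degree $d$ is also one of every higher degree.

Suppose branch-and-bound uses linear disjunctions on the policy variables, with the relaxation of [7] or the one above. As soon as its global upper bound is below $B$, its current leaves form a certificate. So lower bounds on certificates apply to every branching rule and every heuristic for finding strategies.

## 4 LOWER BOUNDS

Our diagrams read a sequence of *signals* in $\{-1,1\}$, divided into $R$ blocks of length $m$. In each block the diagram inspects a uniformly random pair of signals, and the block is passed if they differ. The utility is one if all blocks are passed, and zero otherwise.

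Five states suffice: *idle*, *hold*$_+$, *hold*$_-$, *done* and *fail*. The initial state is *idle*. At position $i$ of a block, the transition is as follows.

- From *idle*, with probability $\min\{1,2/(m-i+1)\}$, read the signal and move to the corresponding *hold* state.
- From a *hold* state, with probability $1/(m-i+1)$, read the signal. Move to *done* if it differs from the held sign, and to *fail* otherwise.
- In all other cases, keep the state.

At position $m$ the result is then relabeled: *done* becomes *idle*, and everything else becomes *fail*. The utility is one when the last state is *idle*. The first reading occurs at position $i$ with probability $(m-i)/\binom m2$, and the second is uniform among later positions, so the pair is indeed uniform.

In the chain $\mathcal I(m,R)$ the signals are the decisions themselves, and the width is 10. In the polytree $\mathcal I'(m,R)$ each signal is a deterministic chance node, equal to the product of the signs of two parentless decisions. These three nodes are placed just before the state node that uses them, and the width is 20.

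Let $L_j$ be the sum of the signals in block $j$, and let $f_j$ be the probability of passing it. For every strategy,

$$z=\prod_{j=1}^R f_j,\qquad f_j=\varphi\Big(1-\frac{L_j^2}{m^2}\Big),\qquad \varphi=\frac{m}{2(m-1)}. \tag{2}$$

Thus optimal strategies are easy to find, and the difficulty lies in the certificate.

A *literal* is the indicator of one value of a decision or a signal. An *atom* is a product of at most four literals and of any number of distinct $f_j$. Note that $z$ is an atom.

**Lemma 1** *As a function of the strategy, every bound factor is a nonnegative combination of atoms.*

*Proof*: This is clear for policy variables and for constant terms. Take any other artificial term $v$, and let $j$ be the block of the next state transition. Let $g$ be the probability of passing that block from the given configuration. At most two more signals of the block are read, and their positions are chosen independently of the strategy. So $g$ and $1-g$ are nonnegative combinations of products of at most two literals. The same holds for each $f_i$ and $1-f_i$. Finally,

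$$v=g\prod_{i>j}f_i,\qquad 1-v=(1-g)+\sum_{i>j}g\,f_{j+1}\cdots f_{i-1}(1-f_i).\qquad\square$$

All our functionals are built in the same way. In some blocks we introduce *free signs*, and we set the sign of each decision either to a constant or to plus or minus a free sign of its block. Each artificial term is given its true value under the resulting strategy. A polynomial in $(b,v)$ thereby becomes a function of the free signs. To this function we apply a tensor product of normalized linear functionals, one for each block with free signs. Condition 1 then holds automatically, since each equation becomes the zero function.

### 4.1 LINEAR RELAXATIONS

Take $w=100d$ free signs with sum $L$. Let $\chi_{ij}$ indicate that signs $i$ and $j$ differ, and put

$$\psi=1-\frac{L^2}{w^2}=\frac4{w^2}\sum_{i<j}\chi_{ij}.$$

We pretend that the signs are drawn without replacement from an urn that is too small, with only $w/4$ balls of each sign. Such urns are the standard examples of exchangeable laws that cannot be extended [10]. Formally, let $H$ map a product of $i\le w/2$ distinct signs to the expected product of $i$ balls, let it map longer products to zero, and extend it linearly. On functions of any fixed set of at most $w/2$ signs, $H$ is an ordinary expectation. Each sign has mean zero.

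Although $\psi\le1$ everywhere, $H[\psi]$ exceeds $1$ by an amount of order $1/w$. To handle the cutoff factor, we need this excess to survive multiplication by high powers of $\psi$. A *conjunction* is the indicator of an assignment to some of the free signs.

**Lemma 2** *If $\kappa$ is a conjunction on $a\le4d$ signs and $0\le k\le d$, then*

$$H[\psi^{k+1}\kappa]\ \ge\ \exp\Big(\frac1{4w}-\frac aw\Big)\,H[\psi^k\kappa]\ >\ 0.$$

*Proof*: First let $\lambda$ be a conjunction on $a'\le w/10$ signs whose assigned values sum to $\delta$. Then $H[\lambda]>0$. There remain $M=w/2-a'\ge0.4w$ balls and $r=w-a'\ge2M$ unassigned signs. Given $\lambda$, each of these signs has mean $-\delta/M$, and each product of two of them has mean $(\delta^2-M)/(M(M-1))$. Using $r-M=w/2$ and $w\ge200$,

$$\begin{aligned}\frac{H[L^2\lambda]}{H[\lambda]}&=\delta^2-\frac{2r\delta^2}{M}+r+\frac{r(r-1)(\delta^2-M)}{M(M-1)}\\&=\frac{\frac w2(\frac w2+1)}{M(M-1)}\,\delta^2-\frac{wr}{2(M-1)}\ \le\ 2\delta^2-w.\end{aligned}$$

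Consequently

$$H[\psi\lambda]\ \ge\ \Big(1+\frac{w-2\delta^2}{w^2}\Big)H[\lambda]\ \ge\ \frac45H[\lambda]. \tag{3}$$

The function $\psi^k\kappa$ is a nonnegative combination of conjunctions on at most $a+2k\le w/10$ signs. Repeated use of (3) gives $H[\psi^k\kappa]>0$. It remains to bound the average of $\delta^2$ over these conjunctions, weighted by their contributions to $H[\psi^k\kappa]$.

Draw a sequence $G=(e_1,\dots,e_k)$ of pairs with probability proportional to $H[\kappa\chi_{e_1}\cdots\chi_{e_k}]$, and view it as a multigraph on the $w$ signs. Condition on all pairs but one, and let $\kappa'$ be the product of $\kappa$ and their indicators. By (3), the remaining pair equals a given $e$ with probability

$$\frac{H[\kappa'\chi_e]}{(w^2/4)\,H[\kappa'\psi]}\le\frac5{w^2}.$$

By the chain rule, $\ell$ specified entries of $G$ take specified values with probability at most $(5/w^2)^\ell$. So the expected number of simple paths of length $\ell$ from a given vertex is at most $w^\ell k^\ell(5/w^2)^\ell=(5k/w)^\ell$. Summing over $\ell\ge1$, a given vertex is connected to at most $10k/w$ others on average.

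Let $Y$ be the number of vertices in the components that contain a sign of $\kappa$. Let $N_1,N_2,\dots$ be the sizes of the other components with at least one edge. The previous bound gives $\mathbb E\,Y\le2a$, and always $Y\le w/10$. Hence

$$\mathbb E\,Y^2\le\frac{aw}5,\qquad \mathbb E\sum_iN_i(N_i-1)\le10k. \tag{4}$$

Now fix $G$ of positive probability. The function $\kappa\chi_{e_1}\cdots\chi_{e_k}$ is a sum of conjunctions on one common set of signs, namely the proper two-colorings of $G$ that extend $\kappa$. The $Y$ vertices have forced colors, and each other component has two opposite colorings. So $\delta=\delta_0\pm\delta_1\pm\delta_2\pm\cdots$, where $|\delta_0|\le Y$ and $|\delta_i|\le N_i-2$. The unweighted mean of $\delta^2$ is therefore at most $Y^2+\sum_iN_i(N_i-1)$.

The weight of a coloring under $H$ is a nonincreasing function of $|\delta|$. Indeed, passing from $p\ge q$ signs of the two colors to $p+1$ and $q-1$ multiplies it by $(w/4-p)/(w/4-q+1)<1$. By Chebyshev's sum inequality, the weighted mean of $\delta^2$ is at most the unweighted one. Averaging (3) and using (4), we get

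$$\frac{H[\psi^{k+1}\kappa]}{H[\psi^k\kappa]}\ge1+\frac{w-2aw/5-20k}{w^2}\ge\Big(1+\frac1{2w}\Big)\Big(1-\frac{2a}{5w}\Big)\ge\exp\Big(\frac1{4w}-\frac aw\Big).\quad\square$$

The next theorem uses this lemma to keep distant optimal strategies in different leaves.

**Theorem 1** *For every $\eta>0$ there is an integer $K$ with the following property. Let $d\ge2$, $R\ge1$, $m=100Kd$ and $n=mR$. On $\mathcal I(m,R)$, every linear certificate of degree $d$ for a target*

$$B\le\frac1{2d}\exp\Big(\frac{n}{40000K^4d^2}\Big)\,MEU$$

*has at least $2^{(1-\eta)n}$ leaves.*

*Proof*: Let $h$ be the binary entropy function. Choose $K\ge4$ so that $h(2/K)+\log_2(m+1)/m\le\eta$ for all $m\ge200K$. By (2), a strategy is optimal when all $L_j=0$, and $MEU=\varphi^R$.

Suppose a leaf contains optimal strategies $x,x'$ at Hamming distance at least $2n/K$. Call a block *good* if they differ in at least $w=m/K$ of its positions. At least $R/K$ blocks are good, since otherwise the distance would be less than $(R/K)m+Rw=2n/K$.

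In each block, the signs of $x$ sum to zero over the positions where $x$ and $x'$ differ. So in each good block we can select $w$ differing positions over which the signs of $x$, and hence those of $x'$, sum to zero. Make these decisions free signs, and fix all other decisions as in $x$. Let $\tilde E_x$ be the functional obtained by applying $H$ in each good block.

We show that $\tilde E_x$ is feasible. In a block that is not good, $f_j=\varphi$. In a good block the fixed signs sum to zero, so

$$f_j=\varphi\,(1-K^{-2}+K^{-2}\psi).$$

Thus $f_j^k$ is a nonnegative combination of $1,\psi,\dots,\psi^k$. For $\kappa$, $a$ and $k$ as in Lemma 2, that lemma and the convexity of the exponential give

$$H[f_j^{k+1}\kappa]\ \ge\ \varphi\exp\Big(\frac1{4K^2w}-\frac a{K^2w}\Big)H[f_j^k\kappa]\ \ge\ 0.$$

After the substitution, a product of at most $d$ atoms is either zero or of the form $\prod_j\kappa_jf_j^{k_j}$. Here $k_j\le d$, and the conjunctions $\kappa_j$ involve at most $4d$ signs in total. Multiply the last inequality over the good blocks, and note that $e^{-4d/(K^2w)}\ge1/2$. For every nonnegative combination $g$ of such products,

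$$\tilde E_x[zg]\ge\Lambda\,\tilde E_x[g]\ge0,\qquad\text{where}\quad\Lambda=\frac12\exp\Big(\frac n{4K^4w^2}\Big)MEU\ \ge\ dB. \tag{5}$$

Let $g$ be a product of at most $d-p$ bound factors. Then

$$\tilde E_x[(z-B)^pg]=\sum_{i=0}^p(-1)^{p-i}\,\theta_i,\qquad\theta_i=\binom piB^{p-i}\tilde E_x[z^ig].$$

For $i<p$ we have $\binom p{i+1}\ge\binom pi/d$. So Lemma 1 and (5) give $0\le\theta_0\le\dots\le\theta_p$, and the alternating sum is nonnegative. This proves Condition 2.

The functional $\tilde E_{x'}$, built from $x'$ with the same free positions, is feasible for the same reason. The average of the two is feasible and maps $b$ to the midpoint of $x$ and $x'$. This point lies in the leaf, a contradiction.

So the optimal strategies in a leaf lie in a Hamming ball of radius $2n/K$, which has at most $2^{h(2/K)n}$ points. There are $\binom m{m/2}^R\ge2^n/(m+1)^R$ optimal strategies, and the result follows from the choice of $K$. □

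For constant $d$, nearly exhaustive search is thus needed even to bound $MEU$ within a factor $e^{\Omega(n)}$.

The proof uses only Lemma 1 about the continuous variables. Each marginal $p(C_{t-1},D_t,C_t)$ of the chain is also a nonnegative combination of atoms, as one sees by splitting on the first failed block, if any. Its complement is a sum of other marginals. So Theorem 1 remains true if these marginals are added as variables, with bounds $[0,1]$ and any equations valid for all strategies. This covers the junction tree formulation of [20] on these clusters, including its independence cuts, when it is linearized with those bounds.

### 4.2 SEMIDEFINITE RELAXATIONS

The urn gives $L^2$ a negative value, which Condition 3 forbids. We replace it by the following result of Grigoriev [12] and Laurent [16]. *For odd $w$, there is a linear functional $\Gamma$ on the functions of $w$ signs, with sum $L$, such that $\Gamma[1]=1$, each sign has mean zero, $\Gamma[Lq]=0$ whenever $\deg q\le w-1$, and $\Gamma[q^2]\ge0$ whenever $\deg q\le(w-1)/2$.*

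We also pass to $\mathcal I'$, where the sums $L_j$ are no longer linear in the policy variables.

**Theorem 2** *Let $d\ge2$, $R\ge1$, $m=100d+1$ and $n=2mR$. On $\mathcal I'(m,R)$, every semidefinite certificate of degree $d$ for a target $B\le\exp(n/(4m^3))\,MEU$ has at least $e^{n/80}$ leaves.*

*Proof*: As $m$ is odd, $MEU=\varphi^R(1-m^{-2})^R$. Fix a sequence of signals with all $L_j=1$, and let $S$ be the set of the $2^{mR}$ strategies that produce it. On the pair of decisions behind a signal, two members of $S$ either agree or are opposite. Call a block *good* for $x,x'\in S$ if they are opposite on at least $6d+1$ positive signals and at least $6d+1$ negative signals of that block.

Suppose a leaf contains $x,x'\in S$ with at least $R/2$ good blocks. In each good block, select $6d+1$ positive and $6d$ negative signals on which they are opposite. The other signals of the block sum to zero. For each selected signal, keep the first decision as in $x$, and set the second to the first times a free sign. The signal then equals that free sign. Fix all other decisions as in $x$, and define $\tilde E_x$ by applying $\Gamma$, with $w=12d+1$, in each good block.

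By Lemma 1, each bound factor becomes a nonnegative combination of conjunctions with at most six signs per block. So a polynomial $F$ of degree at most $d$ in $(b,v)$ has degree at most $6d\le w-2$ in each block. In a good block $L_j$ is the sum of the free signs, so $\Gamma$ annihilates the term $L_j^2$ of (2). Hence, for $\deg F<d$,

$$\tilde E_x[zF]=\Lambda\,\tilde E_x[F],\qquad\text{with a constant}\quad\Lambda\ge(1-m^{-2})^{-R/2}MEU\ge B.$$

Cutoff factors therefore act as nonnegative constants. It suffices to check Condition 3 when $g$ is a product of $p$ bound factors and $\deg q\le(d-p)/2$.

In that case $gq^2$ is a nonnegative combination of functions $(\lambda q)^2$, with $\lambda$ a conjunction. In each block, $\lambda q$ has degree at most $6p+3(d-p)\le(w-1)/2$. On such functions our quadratic form is a tensor product of positive semidefinite forms, so it is nonnegative. Thus $\tilde E_x$ is feasible, and so is $\tilde E_{x'}$. Their average maps $b$ to the midpoint of $x$ and $x'$, a contradiction.

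Now fix $x\in S$ and draw $x'$ uniformly from $S$. Each block has at least $(m-1)/2=50d$ signals of each sign. By Hoeffding's inequality, it fails to be good with probability at most $2e^{-(m-1)/16}$, independently of the other blocks. Since $m\ge201$, fewer than $R/2$ blocks are good with probability at most

$$2^R\big(2e^{-(m-1)/16}\big)^{R/2}\le e^{-mR/40}=e^{-n/80}.$$

So each leaf contains at most this fraction of $S$. □

## 5 UPPER BOUNDS

We now take any diagram as in Section 2, with an ordering of width at most $s$. The idea is to bound $z^k$ instead of $z$. Estimating a maximum through high powers is familiar from Barvinok [1] and, for products of matrices, from Blondel and Nesterov [3]. What matters here is that taking $k$-th powers while enumerating $\ell$ policy variables costs only degree $k+\ell+1$.

**Lemma 3** *Split the stages into $J$ consecutive segments with at most $\ell$ policy variables each. Let $k\ge1$ and $d\ge k+\ell+1$. If the linear relaxation of degree $d$ is feasible for $B$, then $B\le(k+1)^{sJ/k}MEU$.*

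*Proof*: For a 0/1 assignment $\beta$ to the policy variables of a segment, let $\kappa_\beta$ be the product of the factors $b_i$ or $1-b_i$ that indicates it. These polynomials sum to one. For each stage $t$ of the segment and each polynomial $\Phi$ of degree at most $k$, we claim that

$$\tilde E[\kappa_\beta\,\Phi(v_{t-1})]=\tilde E[\kappa_\beta\,\Phi(M_t(\beta)v_t)]. \tag{6}$$

The difference $\Phi(v_{t-1})-\Phi(M_t(\beta)v_t)$ is a sum of coordinates of $v_{t-1}-M_t(\beta)v_t$, each multiplied by a polynomial of degree at most $k-1$. Each coordinate is the polynomial of an equation in (1), plus terms $b_i-\beta_i$ times a linear form in $v_t$. Also, $\kappa_\beta(b_i-\beta_i)$ is a multiple of $b_i^2-b_i$. After multiplication by $\kappa_\beta$, all terms have degree at most $k+\ell+1$, so Condition 1 gives (6).

Let $0=t_0<\dots<t_J=T$ be the ends of the segments. There are at most $N=(k+1)^s$ monomials $\tau$ of degree $k$ in the entries of $v_{t_j}$. Write $\tau^*$ for the maximum of $\tau$ over all strategies. We prove by backward induction on $j$ that

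$$\tilde E[\tau]\le N^{J-j}\tau^*.$$

This holds for $j=J$, as $v_T$ is fixed by the equations. Let $\sigma$ be a monomial of degree $k$ in $v_{t_{j-1}}$. Under an assignment $\beta$ to segment $j$, it expands as $\sum_\tau c_{\beta\tau}\tau$, where $\tau$ ranges over the monomials at $t_j$ and $c_{\beta\tau}\ge0$. Since $\tau$ depends only on later policies, we can combine $\beta$ with a maximizer of $\tau$. This shows that $c_{\beta\tau}\tau^*\le\sigma^*$. Using (6) along the segment and $\tilde E[\kappa_\beta\tau]\ge0$,

$$\tilde E[\sigma]=\sum_{\beta,\tau}c_{\beta\tau}\tilde E[\kappa_\beta\tau]\le\sum_\tau\big(\max_\beta c_{\beta\tau}\big)\tilde E[\tau]\le N^{J-j+1}\sigma^*.$$

At $j=0$ we obtain $\tilde E[z^k]\le N^JMEU^k$. On the other hand, $\tilde E[(z-B)z^i]\ge0$ for all $i<k$, so $\tilde E[z^k]\ge B^k$. □

**Theorem 3** *If $4s\le d\le n$, every target $B>\exp(20sn\ln d/d^2)\,MEU$ has a linear certificate of degree $d$ with one leaf.*

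*Proof*: Take $\ell=\lfloor d/2\rfloor$ and $k=d-\ell-1\ge d/4$, and form the segments greedily. Each segment except the last has at least $\ell-s+1\ge d/4$ policy variables, so $J\le4n/d+1\le5n/d$. By Lemma 3, no functional is feasible. □

For fixed width, the exponents in Theorems 1 and 3 differ only by a factor $O(\log d)$. This gives Table 1.

**Corollary 1** *Fix $s\ge20$, $\gamma>1$ and $\eta>0$. There are $c,C>0$ such that the following holds for all large $n$. Among diagrams of width at most $s$ with $n$ policy variables and $MEU>0$, the target $\gamma\cdot MEU$:*

*(a) always has a linear certificate of degree $\lceil C\sqrt{n\ln n}\rceil$ with one leaf;*

*(b) needs $2^{(1-\eta)n}$ leaves on some five-state chain, for linear certificates of degree at most $c\sqrt{n/\ln n}$;*

*(c) needs $e^{n/100}$ leaves on some polytree, for semidefinite certificates of degree at most $cn^{1/3}$.*

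*Proof*: For (a), use Theorem 3 with $20s/C^2<\ln\gamma$. For (b) and (c), use Theorem 1 (with $\eta/2$) and Theorem 2, at the largest allowed degree and with as many blocks as fit. For small $c$ and large $n$, the factors in those theorems exceed $\gamma$. Append the remaining $O(\sqrt n)$ decisions as steps that leave the state unchanged, and hold them constant in the proofs. □

The full relaxation in Corollary 1(a) has superpolynomial size. A still higher degree allows a much smaller program. Call a constraint of Section 3.1 *local* if, for some $t$, it involves only $v_{t-1}$, $v_t$ and the policy variables of $X_t$.

**Theorem 4** *Let $0<\varepsilon\le1$. For some $d=O((sT/\varepsilon)\log(2sT/\varepsilon))$, the local linear constraints of degree $d$ are infeasible for every $B>(1+\varepsilon)MEU$. They form a linear program with $T\cdot d^{O(s)}$ rows and columns, which is polynomial for fixed width.*

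*Proof*: Make each stage a segment, so that $J=T$ and $\ell=s$. The proof of Lemma 3 then uses only local constraints. Choose $k$ of the stated order with $sT\ln(k+1)/k\le\ln(1+\varepsilon)$, and put $d=k+s+1$. Each stage has at most $3s$ variables, which gives the count. □

## 6 CONCLUSION

We have located, up to logarithmic factors, the degree at which linear relaxations of the credal reformulation begin to give useful worst-case error guarantees. Below this threshold of order $\sqrt n$, no branching rule on policies improves substantially on enumeration, even on chains. Above it, branching is unnecessary at bounded width. Theorem 4 identifies a small family of constraints that suffices, namely high powers of the artificial terms of consecutive stages.

The lower bounds have a definite scope. They concern relative error, and the hard diagrams have small expected utility. They are proved for the stated orderings. They do not cover branching on artificial terms, tightening the bounds of those terms, cuts beyond the relaxation, or products with general branching inequalities. The constants are not optimized, and we make no claim about typical instances.

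The semidefinite threshold remains open: we have shown only that it lies between the orders $n^{1/3}$ and $\sqrt{n\log n}$. It would also be useful to test whether local constraints of moderate degree reduce the errors reported in [7].
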